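\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{lemma}[proposition]{LEMMA}
\newtheorem{theorem}[proposition]{THEOREM}
\newtheorem{definition}[proposition]{DEFINITION}
\newtheorem{remark}[proposition]{REMARK}
\numberwithin{equation}{section}

\title{Null controllability of the 1D heat equation through a moving inverse square potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lissy and Lourme proved that the heat equation on $(-1,1)$ with potential $c/x^2$ and suitable transmission conditions can be controlled from one side of the singularity when $-\frac14<c<\frac34$. For $c\geqslant\frac34$ this is impossible. We show that the obstruction can be removed by an arbitrarily small continuous motion of the singular point, and we determine how rough this motion has to be. Let $\rho$ be a modulus of continuity with $\rho(t)/\sqrt t$ non-increasing. If $\int_0^1\frac{dt}{\sqrt t\,\rho(t)}$ is finite, we construct one path $a$ of modulus $\rho$ such that, for every $c>0$, the equation with potential $c/(x-a(t))^2$, understood in the sense of distributions on the whole interval, is well-posed and null controllable on every $[0,T]$, from every set of positive measure, at cost $Ce^{C/T}$. If the integral is infinite, no path of modulus $\rho$ allows such solutions to be controlled from one side. For $c\geqslant\frac34$ and paths of H\"older exponent larger than $\frac12$, no transmission condition can help either.
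\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Statement of the problem and main results}

We study the null controllability of
\begin{equation}\label{eq}
\left\{\begin{aligned}
\partial_tf-\partial_{xx}f+\frac{c}{(x-a(t))^2}f&=u\one_\omega,&&(t,x)\in Q_T:=(0,T)\times(-1,1),\\
f(t,-1)=f(t,1)&=0,&&t\in(0,T),\\
f(0,x)&=f^0(x),&&x\in(-1,1).
\end{aligned}\right.
\end{equation}
Here $a:[0,+\infty)\to(-1,1)$ is a given continuous path, $\omega\subset(-1,1)$ is a measurable set of positive measure, $f^0\in L^2(-1,1)$, and $u\in L^2(Q_T)$ is the control. Functions are real-valued. We write $V(t,x)=c/(x-a(t))^2$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(-1,1)$.

For $a\equiv0$ and $-\frac14<c<\frac34$, Lissy and Lourme \cite{LL} proved null controllability in any time and from any such $\omega$, under the transmission conditions at $x=0$ introduced by Morancey \cite{Mor}. They also explain why the upper bound on $c$ is needed. For $c\geqslant\frac34$ there is no freedom to impose conditions at the singularity, and the two halves of the interval evolve independently (see also \cite{BL}).

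For $c\geqslant\frac34$, this decoupling holds for each operator obtained by freezing $t$ in \eqref{eq}, and the graph of $a$ still cuts $Q_T$ in two. One may therefore expect the obstruction to persist for every continuous path. We show that it does not, and we find the regularity at which it breaks down. From now on $c>0$. We prescribe no transmission condition and read the equation as it is written.

\begin{definition}\label{def:sol}
A solution of \eqref{eq} is a function $f\in C^0([0,T],L^2(-1,1))\cap L^2(0,T;H^1_0(-1,1))$ such that $f(0)=f^0$, $Vf\in L^1(Q_T)$, and the first line of \eqref{eq} holds in $\mathcal D'(Q_T)$.
\end{definition}

If $V$ is replaced by $V_\varepsilon=c/((x-a(t))^2+\varepsilon^2)$, the corresponding solutions converge as $\varepsilon\to0$ to a function that we call the \emph{limit solution}. Any solution in the sense of Definition \ref{def:sol} is equal to it. Both facts are proved in Subsection \ref{ss:wp}.

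We call \emph{modulus} an increasing homeomorphism $\rho$ of $[0,+\infty)$ such that $\rho(t)/\sqrt t$ is non-increasing. A path has modulus $\rho$ if $|a(t)-a(s)|\leqslant\rho(|t-s|)$ for all $s,t$. The relevant condition is
\begin{equation}\label{dini}
\int_0^1\frac{dt}{\sqrt t\,\rho(t)}<+\infty.
\end{equation}

\begin{theorem}\label{th:pos}
Let $\rho$ be a modulus satisfying \eqref{dini}, and let $\eta\in(0,1)$. There is a path $a:[0,+\infty)\to[0,\eta]$ of modulus $\rho$, equal to $0$ outside a set of measure at most $\eta$, with the following properties for every $c>0$ and every measurable $\omega\subset(-1,1)$ of positive measure.
\begin{enumerate}
\item For all $T$, $f^0$ and $u$, problem \eqref{eq} has a unique solution.
\item There is $C>0$ such that, for every $T>0$ and $f^0\in L^2(-1,1)$, some control satisfying
\[
\|u\|_{L^2(Q_T)}\leqslant Ce^{C/T}\|f^0\|
\]
drives the solution to $f(T)=0$.
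\end{enumerate}
\end{theorem}

Condition \eqref{dini} cannot be weakened.

\begin{theorem}\label{th:neg}
Let $\rho$ be a modulus for which \eqref{dini} fails, and let $a$ be any path of modulus $\rho$. Let $c>0$, $T>0$ and $\omega\subset(\max_{[0,T]}a,1)$. Then the restriction to $\{x<a(t)\}$ of the limit solution of \eqref{eq}, hence of any solution, does not depend on $u$. For $f^0\equiv1$, no control gives $f(T)=0$.
\end{theorem}

For $c\geqslant\frac34$ and slightly more regular paths, the obstruction holds for all square integrable solutions, however they behave on the curve $x=a(t)$.

\begin{theorem}\label{th:all}
Let $c\geqslant\frac34$, and let $a$ be H\"older continuous of exponent $\alpha\in(\frac12,1]$ on $[0,T]$. Set $Q^-=\{0\leqslant t\leqslant T,\ -1\leqslant x<a(t)\}$. If $f\in L^2(Q^-)$ is a classical solution of $\partial_tf-\partial_{xx}f+Vf=0$ on $Q^-$ that vanishes for $t=0$ and for $x=-1$, then $f=0$.
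\end{theorem}

By parabolic regularity away from the curve, Theorem \ref{th:all} applies to the difference of two solutions that have the same initial datum and controls supported to the right of the curve.

\begin{remark}
Theorem \ref{th:pos} covers $\rho(t)=t^\alpha$ for every $\alpha\in(0,\frac12)$, and Theorem \ref{th:neg} covers all paths that are H\"older continuous of exponent $\frac12$. If $\rho(t)=\sqrt t\,\log^\beta(1/t)$ near $0$, with $\beta\geqslant0$, then \eqref{dini} holds exactly when $\beta>1$. In particular, the regularity of a Brownian path ($\beta=\frac12$) is still too high for heat to cross.
\end{remark}

\begin{remark}
The path in Theorem \ref{th:pos} is not a second control: it is chosen before $c$, $\omega$, $T$ and $f^0$. For $a\equiv0$, Definition \ref{def:sol} gives the decoupled Friedrichs dynamics. The coupled solutions of \cite{LL} do not satisfy $Vf\in L^1$ in general, so Theorem \ref{th:neg} is consistent with \cite{LL} when $0<c<\frac34$.
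\end{remark}

Null controllability with a fixed inverse square singularity was proved in dimension at least three in \cite{VZ,Erv}, and recently from measurable sets in \cite{LWZ}. Singularities at the boundary are treated, among others, in \cite{Caz,MRR,ESV}, and singular Grushin equations in \cite{Van}. In these results the singularity of the potential does not disconnect the domain. The closest works to ours are \cite{Mor,LL}, where it does, and both require $c<\frac34$.

Moving singular points have been studied from the point of view of removability \cite{TY,FOY}, and of existence of solutions for attractive Hardy potentials \cite{CHTY,OY}. The H\"older exponent $\frac12$ already plays a role there, and \cite{OY} relies on the Feynman--Kac formula, as we do. These works are set in dimensions where a point separates nothing. To our knowledge, neither control through a moving non-integrable barrier nor the criterion \eqref{dini} for it has been obtained before.

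The mechanism is the following. A barrier that rests for a time $\theta$ absorbs the heat in a layer of width about $\sqrt\theta$. A path of modulus $\rho$ spends at least the time $\rho^{-1}(2^{-k})$ in each interval of length $2^{-k}$ that it sweeps. Condition \eqref{dini} says that the total width of the corresponding layers is finite. In that case a barrier moving along a devil's staircase can pass over most of the heat without absorbing it. A short round trip of the barrier then couples the two sides by an operator that is nearly of rank one, and $N$ round trips give access to $N$ modes on the far side. We conclude with the moment method \cite{FR} and the iteration of Lebeau and Robbiano \cite{LR}.

Subsections \ref{ss:wp} and \ref{ss:bessel} deal with well-posedness and with the barrier at rest. One round trip is analysed in Section \ref{s:pulse}, and a train of them in Section \ref{s:transfer}. Theorems \ref{th:pos} and \ref{th:neg} are proved in Section \ref{s:nc}. Section \ref{s:open} lists open problems, and Appendix \ref{app} contains the proof of Theorem \ref{th:all}.

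\subsection{Well-posedness}\label{ss:wp}

Let $S(t)$ be the Dirichlet heat semigroup on $(-1,1)$, and let $U_\varepsilon(t,s)$ be the propagator of the equation with the bounded potential $V_\varepsilon$. Let $B$ be a Brownian motion with generator $\partial_{xx}$ and $B_0=0$. Given $s\geqslant0$ and $x\in\R$, set
\[
X_r=x+B_r-B_s\quad(r\geqslant s),\qquad Y(s,t)=\int_s^tV(r,X_r)\,dr\in[0,+\infty],
\]
and let $\zeta$ be the first exit time of $X$ from $(-1,1)$.

By the Feynman--Kac formula, $U_\varepsilon(t,s)g$ decreases as $\varepsilon\downarrow0$ when $g\geqslant0$. Hence $U_\varepsilon(t,s)$ converges strongly in $L^2$ to the contraction $U(t,s)$ given by
\begin{equation}\label{FK}
\langle U(t,s)g,\varphi\rangle=\int_{-1}^1g(x)\,\E\big[\varphi(X_t)e^{-Y(s,t)};\ t<\zeta\big]\,dx.
\end{equation}
The identity $U(t,r)U(r,s)=U(t,s)$ passes to the limit. The kernel of $U(t,s)$ lies between $0$ and $G_{t-s}(x-y)$, where $G_t(z)=(4\pi t)^{-1/2}e^{-z^2/(4t)}$. The regularized solutions $f_\varepsilon(t)$ converge in $L^2$ to the limit solution
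\begin{equation}\label{duhamel}
f(t)=U(t,0)f^0+\int_0^tU(t,s)\one_\omega u(s)\,ds.
\end{equation}

\begin{proposition}\label{p:uniq}
Any solution of \eqref{eq} is given by \eqref{duhamel}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:uniq}]
If $f$ is a solution, then $e=f-f_\varepsilon$ satisfies $\partial_te-\partial_{xx}e+V_\varepsilon e=-(V-V_\varepsilon)f$ and $e(0)=0$. Since $H^1_0\subset L^\infty$, this equation can be tested against the Dirichlet eigenfunctions, so $e$ is its mild solution in $L^1(-1,1)$. The operators $U_\varepsilon(t,s)$ are contractions of $L^1$. Therefore $\|e(t)\|_{L^1}\leqslant\|(V-V_\varepsilon)f\|_{L^1(Q_T)}$, which tends to $0$ by dominated convergence.
\end{proof}

For existence, we must rule out that $V_\varepsilon f_\varepsilon$ concentrates on the curve. For $q\in\R$ and a bounded interval $P\subset(s,+\infty)$, set $Y^q(P)=\int_Pc\,(X_r-q)^{-2}dr$.

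\begin{lemma}\label{l:layer}
There is $C>0$, depending only on $c$, such that
\[
\int_\R\E\big[\min(1,Y^q(P))\big]\,dx\leqslant C\sqrt{|P|}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:layer}]
Fix the path $B$. Let $t_0=\inf P$, $M=\sup_{r\in P}|B_r-B_{t_0}|$ and $y=X_{t_0}-q$, which is a translate of $x$. If $|y|>M$, then $Y^q(P)\leqslant c|P|/(|y|-M)^2$. The integral in $x$ is thus at most $2M+4\sqrt{c|P|}$. Finally, $\E M\leqslant C\sqrt{|P|}$.
\end{proof}

We say that a path $a$ is \emph{terraced} if there are countably many disjoint open intervals $P$, called \emph{plateaus}, such that $a$ is equal to a constant $q_P$ on each $P$, $a=0$ almost everywhere outside their union, and $\sum_P\sqrt{|P|}<+\infty$.

\begin{proposition}\label{p:exist}
If $a$ is terraced, then \eqref{duhamel} is a solution of \eqref{eq}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:exist}]
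\textbf{Step 1.} Fix $s\in[0,T)$. We claim that for almost every $(x,B)$, the map $t\mapsto Y(s,t)$ is continuous from $[s,T]$ to $[0,+\infty]$.

First replace $a$ by a step function $\tilde a$ with finitely many jumps. For almost every $(x,B)$, the path $X$ avoids all the values of $\tilde a$ at time $s$ and at the jump times. If $X$ never meets $\tilde a$, the integrand is bounded. Otherwise there is a first meeting time $t_*>s$, near which $\tilde a$ is constant. The integral is finite before $t_*$. By L\'evy's modulus of continuity, $|X_r-X_{t_*}|^2\leqslant C|t_*-r|\log(1/|t_*-r|)$ near $t_*$, so the integral tends to $+\infty$ as $t\uparrow t_*$. This proves the claim for $\tilde a$.

Now consider $a$, and intersect its plateaus with $(s,T)$. By Lemma \ref{l:layer}, for almost every $(x,B)$,
\[
\sum_P\big(\min(1,Y^{q_P}(P))+\min(1,Y^0(P))\big)<+\infty.
\]
Hence there is a finite set $\mathcal F$ of plateaus, depending on $(x,B)$, such that $\sum_{P\notin\mathcal F}(Y^{q_P}(P)+Y^0(P))$ is finite. Then $Y(s,\cdot)$ is the sum of a finite continuous function and of the integral associated with $\tilde a=\sum_{P\in\mathcal F}q_P\one_P$. There are only countably many possible $\tilde a$, so the claim follows.

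\textbf{Step 2.} By linearity, assume $f^0\geqslant0$ and $u\geqslant0$. By Step 1, almost every path satisfies $\int_s^tV(r,X_r)e^{-Y(s,r)}dr=1-e^{-Y(s,t)}$ for all $t$. Thus \eqref{FK} gives, for $g\geqslant0$,
\[
\int_s^T\!\!\int_{-1}^1V\,U(t,s)g\,dx\,dt=\int_{-1}^1g(x)\,\E\big[1-e^{-Y(s,\min(T,\zeta))}\big]\,dx.
\]
The same identity holds for $V_\varepsilon$ and $U_\varepsilon$. Its right-hand side is at most $\|g\|_{L^1}$ and converges to the one above. Taking $g=f^0$ and $g=\one_\omega u(s)$, we obtain $\int_{Q_T}V_\varepsilon f_\varepsilon\to\int_{Q_T}Vf<+\infty$.

The non-negative functions $V_\varepsilon f_\varepsilon$ converge to $Vf$ almost everywhere, hence in $L^1(Q_T)$ by Scheff\'e's lemma. So $f$ satisfies the equation in $\mathcal D'(Q_T)$, and Duhamel's formula for $S$ shows that $f\in C^0([0,T],L^1)$. Moreover $0\leqslant f\leqslant\bar f$, where $\bar f\in C^0([0,T],L^2)$ is the solution without potential. By Vitali's theorem, $f\in C^0([0,T],L^2)$. Finally, the energy estimate bounds $f_\varepsilon$ in $L^2(0,T;H^1_0)$ uniformly in $\varepsilon$, so $f$ belongs to this space.
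\end{proof}

\subsection{Generalities on the barrier at rest}\label{ss:bessel}

From now on, $C$ denotes constants that may depend on $c$ and $\rho$, and on $\omega$ when controls are involved. Set $\nu=\sqrt{c+1/4}>\frac12$ and $\gamma=\nu+\frac12>1$. Let $(j_n)_{n\geqslant1}$ be the positive zeros of the Bessel function $J_\nu$, and let
\[
\lambda_n=j_n^2,\qquad\phi_n^\pm(x)=\frac{\sqrt{2|x|}\,J_\nu(j_n|x|)}{|J_{\nu+1}(j_n)|}\,\one_{\{\pm x>0\}}.
\]
We use the following classical facts \cite{Wat}. The families $(\phi_n^+)$ and $(\phi_n^-)$ are Hilbert bases of $H^+=L^2(0,1)$ and $H^-=L^2(-1,0)$. One has $J_{\nu+1}(j_n)^2\sim2/(\pi j_n)$ and, since $\nu>\frac12$,
\begin{equation}\label{gap}
j_{n+1}-j_n\geqslant\pi,\qquad\pi n\leqslant j_n\leqslant Cn.
\end{equation}
By Poisson's integral, $\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$ is an average of $\cos(zs)$ over $s\in[-1,1]$. It follows that there are numbers $b_n$, with $n^\gamma/C\leqslant b_n\leqslant Cn^\gamma$, such that for $\pm x>0$,
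\begin{equation}\label{trace}
|\phi_n^\pm(x)|\leqslant b_n|x|^\gamma,\qquad\big|\phi_n^\pm(x)-b_n|x|^\gamma\big|\leqslant b_n\lambda_n|x|^{\gamma+2}.
\end{equation}

Let $A$ be the self-adjoint operator defined by $A\phi_n^\pm=\lambda_n\phi_n^\pm$. Since $\gamma>1$, we have $\phi_n^\pm\in W^{2,1}(-1,1)$ and $\phi_n^\pm/x^2\in L^1$. Thus $e^{-\lambda_nt}\phi_n^\pm$ is a solution for $a\equiv0$ and $u=0$. By Proposition \ref{p:uniq}, $U(t,s)=e^{-(t-s)A}$ whenever $a=0$ on $[s,t]$.

Let $H_N^\pm=\mathrm{Span}(\phi_1^\pm,\dots,\phi_N^\pm)$. We denote by $\Pi^\pm$ and $\Pi_N^\pm$ the orthogonal projections onto $H^\pm$ and $H^\pm_N$. The next lemma is a standard use of the moment method.

\begin{lemma}\label{l:reach}
Assume $|\omega\cap(0,1)|>0$. For every $N\geqslant1$ and $g\in H_N^+$, there is $u$ such that
\[
\int_0^{1/N}e^{-(1/N-t)A}\one_\omega u(t)\,dt=g,\qquad\|u\|_{L^2(Q_{1/N})}\leqslant e^{CN}\|g\|.
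\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:reach}]
We have $\phi_n^+(x)=\sqrt2\cos(j_nx-\frac{\nu\pi}2-\frac\pi4)+o(1)$, locally uniformly on $(0,1]$, and each $\phi_n^+$ has finitely many zeros there. By the Riemann--Lebesgue lemma, $\inf_n\|\one_\omega\phi_n^+\|>0$.

We now use \cite[Theorem 2.1]{CMV}, after reversing time. It states that if a positive sequence satisfies $\inf_n(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n})>0$, then for each $\theta\in(0,1]$ there are functions $q_n\in L^2(0,\theta)$ with
\[
\int_0^\theta q_n(t)e^{-\lambda_kt}dt=\delta_{nk},\qquad\|q_n\|_{L^2(0,\theta)}\leqslant e^{C(\sqrt{\lambda_n}+1/\theta)}\qquad(n,k\geqslant1),
\]
where $C$ depends only on the sequence. By \eqref{gap} this applies with $\theta=1/N$, and it suffices to take
\[
u(t)=\sum_{n=1}^N\langle g,\phi_n^+\rangle\,q_n(\theta-t)\,\frac{\one_\omega\phi_n^+}{\|\one_\omega\phi_n^+\|^2}.\qedhere
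\]
\end{proof}

\section{Transmission by one pulse}\label{s:pulse}
\subsection{Construction of the pulse}

Let $\rho$ be any increasing homeomorphism of $[0,+\infty)$, and let $w=\rho^{-1}$. Writing $1/\rho(t)=\int_{\rho(t)}^{+\infty}r^{-2}dr$ and using Fubini's theorem, we get
\[
\int_0^1\frac{dt}{\sqrt t\,\rho(t)}=2\int_0^{+\infty}\min\big(1,\sqrt{w(r)}\big)\frac{dr}{r^2}.
\]
Since $w$ is increasing, for any $r_0>0$,
\begin{equation}\label{series}
\eqref{dini}\iff\sum_{k\geqslant0}2^k\sqrt{w(2^{-k}r_0)}<+\infty.
\end{equation}
Until the end of Subsection \ref{ss:pos}, $\rho$ is a modulus satisfying \eqref{dini}. Then
\[
\Sigma_m:=\sum_{k>m}2^k\sqrt{w(2^{1-k})}
\]
decreases to $0$ as $m\to+\infty$.

\begin{proposition}\label{p:pulse}
Let $\delta=2^{-m}$, where $m\geqslant1$ and $\Sigma_m\leqslant1$. There is a terraced function $p_\delta:\R\to[0,\delta]$ of modulus $\rho$ that vanishes outside $(0,\delta^2)$ and satisfies $p_\delta(\delta^2-t)=p_\delta(t)$. Its plateaus cover $(0,\delta^2)$ up to a null set. One of them is at height $\delta$, and the others satisfy $\sum_P\sqrt{|P|}=\delta\Sigma_m$.
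\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:pulse}]
For each $k>m$, put a mass $w(2^{1-k})$ at each of the $2^{k-m-1}$ odd multiples of $2^{-k}$ in $(0,\delta)$. The resulting measure $\mu$ satisfies $\sum_q\sqrt{\mu(\{q\})}=\delta\Sigma_m/2$. Its total mass $\tau$ is therefore at most $\delta^2/4$. Define
\[
\xi(t)=\min\{y\in[0,\delta]:\ \mu([0,y])\geqslant t\},\qquad0\leqslant t\leqslant\tau.
\]
This function is non-decreasing, with $\xi(0)=0$ and $\xi(\tau)=\delta$. Extend it to $\R$ by these constants. For each atom $q$, we have $\xi=q$ on the interval $P_q=(\mu([0,q)),\mu([0,q]))$. These intervals are disjoint and have total length $\tau$.

Let $s<t$ with $r=\xi(t)-\xi(s)>0$, and choose $k>m$ such that $2^{-k}<r\leqslant2^{1-k}$. The interval $(\xi(s),\xi(t))$ contains a multiple $q$ of $2^{-k}$, whose mass is at least $w(2^{1-k})\geqslant w(r)$. Since $P_q\subset[s,t]$, we get $t-s\geqslant w(r)$, that is, $r\leqslant\rho(t-s)$. So $\xi$ has modulus $\rho$, and $p_\delta(t)=\min(\xi(t),\xi(\delta^2-t))$ has all the required properties.
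\end{proof}

\subsection{Estimates on its propagator}

Let $\mathcal E=U(\delta^2,0)$ for the path $a=p_\delta$, and let $\mathcal E(x,y)$ be its kernel. The pulse is symmetric in time, so $U_\varepsilon(\delta^2,0)$ and $\mathcal E$ are self-adjoint. In view of \eqref{trace}, we measure the transmission by
\[
\kappa=\iint_{x<0<y}\mathcal E(x,y)\,|x|^\gamma y^\gamma\,dx\,dy.
\]

\begin{proposition}\label{p:kick}
There are $m_0$ and $C$ such that, for $m\geqslant m_0$,
\begin{equation}\label{kick}
\|\mathcal E-e^{-\delta^2A}\|_{L^\infty\to L^1}\leqslant C\delta,\qquad\kappa\geqslant\delta^{2\gamma+1}/C.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:kick}]
We use the inequality $1-e^{-\sum y_i}\leqslant\sum\min(1,y_i)$, valid for $y_i\geqslant0$. Together with \eqref{FK} and Lemma \ref{l:layer}, it gives
\[
\|S(\delta^2)-\mathcal E\|_{L^\infty\to L^1}\leqslant C\sum_P\sqrt{|P|}\leqslant2C\delta.
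\]
The same bound holds for $e^{-\delta^2A}$, with the single plateau $(0,\delta^2)$ at height $0$. This proves the first estimate.

For the second one, consider the event
\[
\Omega_0=\{|B_r+2r/\delta|\leqslant\delta/8\ \text{ for all }r\in[0,\delta^2]\}.
\]
Its probability $p_0$ is positive and, by scaling, independent of $\delta$. Start $X$ at time $0$ from a point of $(\delta/4,\delta/2)$. On $\Omega_0$, the path stays in $(-2\delta,5\delta/8)$ and ends in $(-2\delta,-\delta)$. In particular it does not leave $(-1,1)$, and the plateau at height $\delta$ contributes at most $8c$ to $Y(0,\delta^2)$. Thus, on $\Omega_0$,
\[
e^{-Y(0,\delta^2)}\geqslant e^{-8c}\Big(1-\sum_P\min(1,Y^{q_P}(P))\Big),
\]
where the sum runs over the other plateaus. By \eqref{FK} and Lemma \ref{l:layer},
\[
\langle\mathcal E\one_{(\delta/4,\delta/2)},\one_{(-2\delta,-\delta)}\rangle\geqslant e^{-8c}\Big(\frac{p_0}4-C\Sigma_m\Big)\delta\geqslant\frac{e^{-8c}p_0}{8}\,\delta
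\]
for large $m$. The kernel is non-negative, and $|x|^\gamma y^\gamma\geqslant(\delta^2/4)^\gamma$ on the product of these two intervals. The bound on $\kappa$ follows.
\end{proof}

\section{Transfer of the low frequencies}\label{s:transfer}

Let $K\geqslant m_0$ and $N\geqslant1$ be integers, and set
\[
\delta=2^{-KN},\qquad h=N^{-2},\qquad\ell=\frac{h-\delta^2}2\in\Big[\frac h4,\frac h2\Big].
\]
A \emph{cell} is a time interval of length $h$ during which the barrier rests at $0$ for a time $\ell$, follows $p_\delta$, and rests again for a time $\ell$. Its propagator is the self-adjoint contraction
\[
R=e^{-\ell A}\,\mathcal E\,e^{-\ell A}.
\]
Define $\beta_n=b_ne^{-\ell\lambda_n}$ and $v^\pm=\sum_{n\geqslant1}\beta_n\phi_n^\pm$. We write $v\otimes v'$ for the operator $g\mapsto\langle g,v'\rangle v$. The constants below are independent of $K$ and $N$.

\begin{lemma}\label{l:cell}
We have $\|v^\pm\|\leqslant CN^{\gamma+1/2}$, and
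\begin{align}
\|R-e^{-hA}\|&\leqslant CN\delta,\label{diag}\\
\|\kappa^{-1}\Pi^-R\,\Pi^+-v^-\otimes v^+\|&\leqslant CN^{2\gamma+3}\delta^2.\label{offdiag}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:cell}]
The Gaussian bound gives $\|e^{-\ell A}\|_{L^1\to L^2}=\|e^{-\ell A}\|_{L^2\to L^\infty}\leqslant C\ell^{-1/4}$. So \eqref{diag} follows from \eqref{kick}.

By \eqref{gap}, we have $\sum\beta_n^2\leqslant CN^{2\gamma+1}$ and $\sum\lambda_n^2\beta_n^2\leqslant CN^{2\gamma+5}$. Let $g^\pm\in H^\pm$ be unit vectors. By \eqref{trace} and the Cauchy--Schwarz inequality, for $\pm x>0$,
\[
|e^{-\ell A}g^\pm(x)|\leqslant CN^{\gamma+\frac12}|x|^\gamma,\qquad\big|e^{-\ell A}g^\pm(x)-\langle g^\pm,v^\pm\rangle|x|^\gamma\big|\leqslant CN^{\gamma+\frac52}|x|^{\gamma+2}.
\]
Since $e^{-\ell A}g^\pm\in H^\pm$ and $0\leqslant\mathcal E(x,y)\leqslant G_{\delta^2}(x-y)$, we obtain
\[
\big|\langle Rg^+,g^-\rangle-\kappa\langle g^+,v^+\rangle\langle g^-,v^-\rangle\big|\leqslant CN^{2\gamma+3}\iint_{x<0<y}G_{\delta^2}(x-y)|x|^\gamma y^\gamma(x^2+y^2)\,dx\,dy.
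\]
On this quadrant $|x-y|=|x|+y$, so by scaling the integral is at most $C\delta^{2\gamma+3}$. Dividing by $\kappa$ and using \eqref{kick} gives \eqref{offdiag}.
\end{proof}

We now place $N$ cells one after the other.

\begin{proposition}\label{p:transfer}
There are $K_1$ and $C$ such that, for $K\geqslant K_1$ and $N\geqslant1$, the map $\Pi_N^-R^N:H_N^+\to H_N^-$ is invertible, and its inverse has norm at most $e^{CKN}$. The same holds with $+$ and $-$ exchanged.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:transfer}]
\textbf{Step 1.} Inserting $\mathrm{Id}=\Pi^-+\Pi^+$ and arguing by induction, we find
\[
\Pi^-R^N\Pi^+=\sum_{i=0}^{N-1}(\Pi^-R\,\Pi^-)^{N-1-i}\,(\Pi^-R\,\Pi^+)\,R^i\,\Pi^+.
\]
In each term, we first replace the middle factor using \eqref{offdiag}. We then replace each remaining $R$ by $e^{-hA}$ using \eqref{diag}, noting that both are contractions and that $e^{-hA}$ commutes with $\Pi^\pm$. With
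\[
\mathcal M=\sum_{i=0}^{N-1}\big(e^{-(N-1-i)hA}v^-\big)\otimes\big(e^{-ihA}v^+\big),
\]
this gives
\begin{equation}\label{born}
\|\kappa^{-1}\Pi^-R^N\Pi^+-\mathcal M\|\leqslant CN\big(N^{2\gamma+3}\delta^2+N\cdot N\delta\cdot N^{2\gamma+1}\big)\leqslant CN^{2\gamma+4}\delta.
\end{equation}

\textbf{Step 2.} Let $z_n=e^{-h\lambda_n}$. The matrix $M$ of $\Pi_N^-\mathcal M:H_N^+\to H_N^-$ has entries
\[
M_{kn}=\beta_k\beta_n\sum_{i=0}^{N-1}z_k^{N-1-i}z_n^i.
\]
Thus $M=DZJZ^TD$, where $D=\mathrm{diag}(\beta_1,\dots,\beta_N)$, $Z=(z_n^i)_{1\leqslant n\leqslant N,\,0\leqslant i<N}$ is a Vandermonde matrix, and $J$ reverses the order of the coordinates.

For $k,n\leqslant N$, \eqref{gap} gives $h\lambda_n\leqslant C$. Hence $\beta_n\geqslant1/C$ and $|z_k-z_n|\geqslant k|k-n|/(CN^2)$. Since $(n-1)!\,(N-n)!\geqslant2^{1-N}(N-1)!$ and $(N-1)!\geqslant(N/e)^{N-1}$, we deduce that
\[
\prod_{k\leqslant N,\ k\neq n}|z_k-z_n|\geqslant\frac{(N-1)!\,(n-1)!\,(N-n)!}{(CN^2)^{N-1}}\geqslant e^{-CN}.
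\]
The $n$-th column of $Z^{-1}$ consists of the coefficients of the polynomial $\prod_{k\neq n}\frac{z-z_k}{z_n-z_k}$. As $0<z_k<1$, their absolute values have sum at most $2^{N-1}e^{CN}$. Consequently $\|M^{-1}\|\leqslant e^{C_0N}$ for some constant $C_0$.

\textbf{Step 3.} Choose $K_1$ such that $CN^{2\gamma+4}2^{-K_1N}e^{C_0N}\leqslant\frac12$ for all $N\geqslant1$, with $C$ as in \eqref{born}. For $K\geqslant K_1$, a Neumann series shows that $\Pi_N^-R^N:H_N^+\to H_N^-$ has an inverse of norm at most $2e^{C_0N}/\kappa$. By \eqref{kick}, this is at most $e^{CKN}$. The last assertion follows by taking adjoints.
\end{proof}

\section{Null Controllability}\label{s:nc}
\subsection{Case of a convergent integral}\label{ss:pos}

A \emph{$(K,N)$-block} is a time interval of length $(K^2+2)/N$ made of three phases. The barrier rests at $0$ for a time $1/N$. It then runs through $N$ cells with $\delta=2^{-KN}$, which takes a time $1/N$. Finally it rests at $0$ for a time $K^2/N$.

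\begin{proposition}\label{p:block}
There is $K_0$, depending on $c$, $\rho$ and $\omega$, with the following property. Let $K\geqslant K_0$ and $N\geqslant1$, and let $y$ be the state at the beginning of a $(K,N)$-block. Some control on this block, of $L^2$ norm at most $e^{K^2N}\|y\|$, produces a final state of norm at most $e^{-8K^2N}\|y\|$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:block}]
Assume $|\omega\cap(0,1)|>0$; otherwise exchange $+$ and $-$ throughout. Let $K\geqslant K_1$. By Proposition \ref{p:transfer}, there is $g\in H_N^+$, with $\|g\|\leqslant e^{CKN}\|y\|$, such that
\[
F=R^N(e^{-A/N}y+g)\quad\text{satisfies}\quad\Pi_N^-F=0.
\]
In the first phase, apply the control given by Lemma \ref{l:reach} for $g$. In the second phase, take $u=0$. The state is then $F$. In the third phase, take $u=0$ except on the last subinterval of length $1/N$, where we apply the control of Lemma \ref{l:reach} for $-\Pi_N^+e^{-K^2A/N}F$.

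The final state is $(\mathrm{Id}-\Pi_N^+-\Pi_N^-)e^{-K^2A/N}F$. By \eqref{gap}, its norm is at most $e^{-\pi^2K^2N}\|F\|$. Both $\|F\|$ and the norm of the control are at most $e^{C_1KN}\|y\|$, with $C_1$ independent of $K$ and $N$. Since $\pi^2>9$, any $K_0\geqslant\max(K_1,C_1)$ is suitable.
\end{proof}

The constant $K_0$ depends on $c$ and $\omega$, whereas the path must not. We therefore use all large values of $K$, at all small time scales.

\begin{proof}[Proof of Theorem \ref{th:pos}]
\textbf{Step 1: the path.} Fix $K_*\geqslant2$ such that $\Sigma_{K_*}\leqslant1$ and $\sum_{K\geqslant K_*}2^{1-3K}\leqslant\eta$. For $K\geqslant K_*$ and $i\geqslant1$, the intervals
\[
I_{K,i}=\big[2^{-i}(1+2^{-K}),\,2^{-i}(1+2^{1-K})\big]\subset[2^{-i},2^{1-i}]
\]
have disjoint interiors. Starting from the left endpoint of $I_{K,i}$, place consecutive $(K,2^n)$-blocks for $n=i+3K,\ i+3K+1,\dots$ They fit in $I_{K,i}$, since their total length is $(K^2+2)2^{1-i-3K}\leqslant2^{-i-K}$. Set $a=0$ outside the blocks. This path depends only on $\rho$ and $\eta$.

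The function $a$ is a supremum of translated pulses, so it has modulus $\rho$. The sum of the heights $\delta$ of all these pulses is
\[
\sum_{K\geqslant K_*}\sum_{i\geqslant1}\sum_{n\geqslant i+3K}2^n2^{-K2^n}\leqslant\sum_{K\geqslant K_*}\sum_{i\geqslant1}\sum_{n\geqslant i+3K}2^{-n}\leqslant\eta.
\]
Hence $0\leqslant a\leqslant\eta$ and $|\{a\neq0\}|\leqslant\eta$. Moreover $a$ is terraced, with $\sum_P\sqrt{|P|}\leqslant2\eta$. The first assertion follows from Propositions \ref{p:uniq} and \ref{p:exist}.

\textbf{Step 2: the control.} Given $c$ and $\omega$, fix an integer $K\geqslant\max(K_0,K_*)$. Given $T$, let $i\geqslant1$ be the smallest integer with $2^{1-i}\leqslant T$, so that $2^i\leqslant2+4/T$. The blocks in $I_{K,i}$ have parameters $N_k=2^{k+i+3K}$, $k\geqslant0$. On the $k$-th block, apply the control $u_k$ of Proposition \ref{p:block} to the current state $y_k$. Take $u=0$ at all other times.

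We have $\|y_0\|\leqslant\|f^0\|$. Since $N_k=2N_{k-1}$, for $k\geqslant1$ we get
\[
\|y_k\|\leqslant e^{-4K^2N_k}\|f^0\|,\qquad\|u_k\|_{L^2}\leqslant e^{-3K^2N_k}\|f^0\|.
\]
Therefore $\|u\|_{L^2(Q_T)}\leqslant(e^{K^2N_0}+1)\|f^0\|\leqslant Ce^{C/T}\|f^0\|$. The solution is continuous in $L^2$ and $y_k\to0$. So it vanishes at the time where the blocks accumulate, which is at most $T$. By \eqref{duhamel}, it remains zero afterwards.
\end{proof}

\begin{remark}
The order $1/T$ of the exponent is optimal if $\omega$ is disjoint from an interval $(x_0-2r,x_0+2r)\subset(-1,1)$. Take $f^0=\one_{(x_0-r,x_0+r)}$ and pair \eqref{duhamel} at time $T$ with $f^0$. The first term tends to $2r$ as $T\to0$. By the Gaussian bound, the second is at most $Ce^{-r^2/(8T)}\|u\|_{L^2(Q_T)}$ in absolute value. For small $T$, every null control thus has norm at least $e^{r^2/(8T)}/C$.
\end{remark}

\subsection{Case of a divergent integral}

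We need a lower bound for the integral $\int(x-y)^{-2}d\mu(y)$, which is familiar from rank one perturbation theory \cite{SW}. It is classical that it is finite almost everywhere when $\mu$ is atomic and the square roots of its masses are summable (see \cite{How}); Lemma \ref{l:layer} is a Brownian form of that fact. The next lemma goes in the opposite direction.

\begin{lemma}\label{l:measure}
Let $J$ be a bounded interval of positive length, and let $\mu$ be a finite measure such that $\mu(I)\geqslant w(|I|)$ for every open interval $I\subset J$, where $w\geqslant0$. If $\sum_k2^k\sqrt{w(2^{-k}|J|)}=+\infty$, then
\[
\int\frac{d\mu(y)}{(x-y)^2}=+\infty\qquad\text{for almost every }x\in J.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:measure}]
We work with half-open intervals. Fix $M>0$, and let $F$ be the set of $x\in J$ at which the integral is at most $M^2$. It suffices to prove that $|F|=0$.

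Let $\mathcal P_0=\{J\}$, and obtain the partition $\mathcal P_{k+1}$ by halving each interval of $\mathcal P_k$ that meets $F$. Set $\Theta_k=\sum_{I\in\mathcal P_k}\sqrt{\mu(I)}$. We may assume $F\neq\emptyset$. For $k\geqslant1$, each $I\in\mathcal P_k$ is half of an interval that meets $F$, so $\mu(I)\leqslant M^2(2|I|)^2$. Hence $\Theta_k\leqslant2M|J|$.

On the other hand, the intervals of $\mathcal P_k$ that meet $F$ have length $2^{-k}|J|$, and there are at least $2^k|F|/|J|$ of them. For $p,q\geqslant0$ we have $\sqrt p+\sqrt q-\sqrt{p+q}\geqslant\frac12\sqrt{\min(p,q)}$. Applying this to the masses of the two halves of each such interval gives
\[
\Theta_{k+1}-\Theta_k\geqslant\frac{|F|}{2|J|}\,2^k\sqrt{w(2^{-k-1}|J|)}.
\]
The sequence $(\Theta_k)$ is bounded and the series diverges, so $|F|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
\textbf{Step 1.} Fix $0\leqslant s<t\leqslant T$ and a Brownian path, and set $g(r)=a(r)-B_r+B_s$ on $[s,t]$. By L\'evy's modulus of continuity, almost surely there is $C_B>0$ such that
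\[
|g(r)-g(r')|\leqslant\tilde\rho(|r-r'|),\qquad\tilde\rho(\theta)=\rho(\theta)+C_B\sqrt{\theta\log(e+1/\theta)}.
\]
The function $\tilde\rho$ is an increasing homeomorphism, and we claim that it also violates \eqref{dini}. Indeed, $L(y)=e^{y/2}\rho(e^{-y})$ is non-decreasing, and $\int_0^{+\infty}dy/L(y)=+\infty$ by assumption. Moreover,
\[
\int_0^1\frac{d\theta}{\sqrt\theta\,\tilde\rho(\theta)}=\int_0^{+\infty}\frac{dy}{L(y)+C_B\sqrt{\log(e+e^y)}}.
\]
If this were finite, the non-increasing integrand on the right would be $o(1/y)$. We would then have $L(y)\geqslant y$ for large $y$, and the integrand would be equivalent to $1/L(y)$, a contradiction.

\textbf{Step 2.} Let $\mu$ be the image under $g$ of the Lebesgue measure on $[s,t]$. Then
\[
Y(s,t)=c\int\frac{d\mu(y)}{(x-y)^2}.
\]
If $x>a(s)$ and $X_t<a(t)$, then $x$ lies in $J=(g(s),g(t))$. For every open interval $I\subset J$, the continuous function $g$ travels from one endpoint of $I$ to the other while staying in $I$. Hence $\mu(I)\geqslant\tilde\rho^{-1}(|I|)$. By Step 1, \eqref{series} and Lemma \ref{l:measure}, $Y(s,t)=+\infty$ for almost every $x\in J$. Fubini's theorem and \eqref{FK} now give
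\[
\one_{(-1,a(t))}\,U(t,s)\,\one_{(a(s),1)}=0.
\]
By \eqref{duhamel}, the control has no effect on $\{x<a(t)\}$.

\textbf{Step 3.} For $f^0\equiv1$ and any $u$, it follows that $\langle f(T),\one_{(-1,a(T))}\rangle=\langle U(T,0)f^0,\one_{(-1,a(T))}\rangle$. The paths that stay in a thin tube around $r\mapsto(a(r)-1)/2$ form a set of positive measure in $(x,B)$. They remain in $(-1,a(r))$ and have finite $Y(0,T)$. By \eqref{FK} the scalar product is positive, so $f(T)\neq0$.
\end{proof}

\section{Further comments and open problems}\label{s:open}

\paragraph{Other transmission conditions.} Condition \eqref{dini} is sharp for the solutions of Definition \ref{def:sol} and for limit solutions. For arbitrary square integrable solutions and $c\geqslant\frac34$, Theorems \ref{th:pos} and \ref{th:all} identify the critical H\"older exponent. They leave open whether some other transmission rule permits control across a path of exponent exactly $\frac12$.

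\paragraph{Other initial times.} System \eqref{eq} is not autonomous, and Theorem \ref{th:pos} concerns the intervals $[0,T]$. Our path has plateaus, during which the two sides are decoupled. We do not know whether one path can give the cost $Ce^{C/(t-s)}$ on every interval $[s,t]$.

\paragraph{Stronger barriers.} For $c/|x-a(t)|^p$ with $p>2$, the eigenfunctions vanish to infinite order at the barrier. The polynomial lower bound on $\kappa$ in \eqref{kick}, on which our iteration relies, has no obvious substitute in that case.

\appendix
\section{Uniqueness on one side of a regular path}\label{app}

\begin{proof}[Proof of Theorem \ref{th:all}]
Set $\sigma=2\alpha-1\in(0,1]$ and $\mathcal L=-\partial_t-\partial_{xx}+\frac{3}{4(x-a(t))^2}$.

\textbf{Step 1: a regularized distance.} Extend $a$ from $[0,T]$ to $\R$ by constants. Take $\vartheta\in C_0^\infty(\R)$ of integral $1$, and let $\bar a(t,r)=\int a(t-r^2s)\vartheta(s)\,ds$ for $r>0$. The usual estimates on mollifications give
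\[
|\bar a-a|\leqslant Cr^{1+\sigma},\qquad|\partial_r\bar a|\leqslant Cr^\sigma,\qquad|\partial_t\bar a|+|\partial_{rr}\bar a|\leqslant Cr^{\sigma-1}.
\]
Hence the relation $x=\bar a(t,r)-r$ defines a smooth function $r(t,x)>0$ on the part of $Q^-$ close to the curve, and
\[
a(t)-x=r(1+O(r^\sigma)),\qquad\partial_xr=-1+O(r^\sigma),\qquad|\partial_tr|+|\partial_{xx}r|=O(r^{\sigma-1}).
\]
For fixed $p$, it follows that $\mathcal Lr^p=\big(\frac34-p(p-1)+O(r^\sigma)\big)r^{p-2}$. Take $p=(3+\sigma)/2$ and $\Psi=r^{3/2}-r^p$. For small $r$, we have $\Psi>0$ and
\[
\mathcal L\Psi=\Big(p(p-1)-\frac34\Big)r^{(\sigma-1)/2}+O(r^{\sigma-1/2})\geqslant0.
\]
Extend $\Psi$ from a neighbourhood of the curve to a smooth positive function on $Q^-$. Then $\mathcal L\Psi\geqslant-C\Psi$ on $Q^-$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. Set $\Psi_\varepsilon=\chi(r/\varepsilon)\Psi$ near the curve and $\Psi_\varepsilon=\Psi$ elsewhere. The estimates above yield
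\begin{equation}\label{cut}
-\mathcal L\Psi_\varepsilon\leqslant C\Psi+C\varepsilon^{-1/2}\one_{D_\varepsilon},\qquad D_\varepsilon=\{\varepsilon\leqslant r\leqslant2\varepsilon\},\qquad|D_\varepsilon|\leqslant C\varepsilon.
\end{equation}

\textbf{Step 2: conclusion.} For $\theta>0$, let $v=\sqrt{f^2+\theta^2}-\theta$. This is a non-negative convex function of $f$ that vanishes at $f=0$. Since $c\geqslant\frac34$, it follows that
\[
\partial_tv-\partial_{xx}v+\frac{3}{4(x-a(t))^2}v\leqslant0.
\]
Moreover $v=0$ at $t=0$, and $v=\partial_xv=0$ at $x=-1$. Multiply by $\Psi_\varepsilon$, integrate by parts, use \eqref{cut}, and let $\theta\to0$. By the Cauchy--Schwarz inequality on $D_\varepsilon$,
\[
\int_{-1}^{a(t)}|f|\Psi_\varepsilon\,dx\leqslant C\int_0^t\!\!\int_{-1}^{a(s)}|f|\Psi\,dx\,ds+C\|f\|_{L^2(D_\varepsilon)}.
\]
The last term tends to $0$ with $\varepsilon$, because $f\in L^2(Q^-)$. Fatou's lemma and Gronwall's lemma then give $f=0$.
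\end{proof}

\end{document}
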